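# Augmented Lagrangian Methods with φ-divergences: a Necessary and Sufficient Condition for Convergence to Optimal Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the augmented Lagrangian method generated by a strictly convex φ-divergence, for solvable convex programs with a Slater point. Its convergence theory rests on the inequality $\phi'(t)\le\phi''(1)\log t$, and we determine what happens without it. For parameters in a compact subset of $(0,\infty)$, the multipliers converge for every φ, as long as the iterates exist. Their limit is optimal for all problems if and only if the inequality holds. When it fails, there is a $C^\infty$ problem with three sign constraints and a nondegenerate solution on which, from an open set of starting points, the multipliers converge to a nonoptimal point and all averages of the primal iterates stay away from the feasible set. Two constraints never suffice. For a constant parameter and bounded constraint values, we compute the worst possible error of the limit exactly. For penalties obeying power bounds at infinity, failure persists when the penalty is increased geometrically. Finally we give a second order cone example, valid when $\phi'''(1)>-\phi''(1)$ and the parameter alternates between two values.

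## 1 Introduction

Generalized augmented Lagrangians were devised to obtain multiplier methods with smooth subproblems. Iusem's survey [7] presents two families of them, derived from Bregman distances and from φ-divergences. In the first family, every admissible distance produces multipliers which converge to a dual solution. In the second one, also known as nonlinear rescaling, this conclusion is stated only under the additional inequality $\phi'(t)\le\phi''(1)\log t$, which is condition (46) of [7].

This inequality has a practical cost. It forces the penalty function to grow at least exponentially, or to become infinite at a finite constraint violation. It therefore excludes the penalties best suited to Newton's method, such as the log-sigmoid and all those with a quadratic branch. On the other hand, it looks like an artifact of the proof, where it serves to compare the φ-divergence with the Kullback-Leibler distance. For every φ, the method is an exact proximal ascent on a concave dual function.

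We prove that the inequality is necessary. If it is violated at a single value of $t$, the method can converge to wrong multipliers, with exact minimizations and infinitely differentiable data. Thus the exponential method of multipliers is extremal: a multiplier update of this family works for all convex problems exactly when it dominates the exponential update.

The reason is that the constraint values are averaged arithmetically, while the multipliers accumulate them through a product. Without the inequality, an oscillating constraint can be violated on average while its multiplier tends to zero. We show that a fixed smooth convex problem can sustain such an oscillation forever. We also show that this mechanism accounts exactly for the worst error of the method.

Section 2 defines the method. In Section 3 we prove that the multipliers always converge, and in Section 4 we bound the error of their limit. Section 5 constructs smooth problems with prescribed iterates. Section 6 contains the main results, namely necessity of the inequality and sharpness of the error bound. Section 7 deals with increasing penalties and with parameters which depend on the multipliers. Section 8 gives a semialgebraic example, and Section 9 applies the results to specific penalties.

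## 2 Augmented Lagrangians with φ-divergences

Let $f_i:\mathbb R^n\to\mathbb R$ $(0\le i\le m)$ be convex, and put $f=(f_1,\dots,f_m)$. Problem $(P)$ is

$$\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0\quad(1\le i\le m).$$

Its Lagrangian is $L(x,y)=f_0(x)+\langle y,f(x)\rangle$. The dual problem $(D)$ consists of maximizing $\psi(y)=\inf_xL(x,y)$ over $\mathbb R^m_+$. We denote its optimal value by $\psi^*$ and its solution set by $S_D^*$.

Throughout, we assume that $(P)$ has a solution and a point where all the constraints hold strictly. Then $\psi^*$ is the optimal value of $(P)$, $S_D^*$ is nonempty, and the upper level sets of $\psi$ in $\mathbb R^m_+$ are bounded (see [15]).

A *kernel* is a strictly convex, continuously differentiable function $\phi$ on an interval $(0,\bar t)$, with $1<\bar t\le\infty$, which is of class $C^3$ near $1$ and satisfies

$$\phi(1)=\phi'(1)=0,\qquad\phi''(1)>0,\qquad\lim_{t\to0^+}\phi'(t)=-\infty.$$

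If $\bar t<\infty$ we also require $\phi'(t)\to\infty$ as $t\to\bar t$. This case is absent from [7], and we admit it to cover the log-sigmoid. A positive factor in $\phi$ can be absorbed in the parameters of the method, so we normalize $\phi''(1)=1$.

Let $\omega=\sup\phi'\in(0,\infty]$. On $(-\infty,\omega)$ define

$$\theta=(\phi')^{-1}=(\phi^*)',\qquad\ell=\log\theta,$$

where the convex conjugate $\phi^*$ is the *penalty*. Both $\theta$ and $\ell$ are continuous, strictly increasing, and of class $C^2$ near $0$. They satisfy $\theta(0)=\theta'(0)=\ell'(0)=1$ and $\ell(0)=0$.

Given $y^0\in\mathbb R^m_{++}$, the method, called GALφ in [7], is

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f_0(x)+\sum_{i=1}^m\lambda_ky_i^k\,\phi^*\big(f_i(x)/\lambda_k\big)\Big\},\tag{1}$$

$$y_i^{k+1}=y_i^k\,\theta(s_i^k),\qquad s_i^k=f_i(x^{k+1})/\lambda_k.\tag{2}$$

Except in Sections 5 and 7, we assume that

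$$0<\underline\lambda\le\lambda_k\le\bar\lambda<\infty.\tag{3}$$

A *run* is an infinite sequence satisfying (1)–(2); in particular $s_i^k<\omega$. By the chain rule for subdifferentials, when (2) holds, (1) is equivalent to

$$x^{k+1}\in\operatorname*{argmin}_xL(x,y^{k+1}).\tag{4}$$

If $f$ is affine and injective, as in all our counterexamples, then the minimand in (1) is strictly convex, and there is at most one run from each $y^0$.

It follows from (2) and (4) that $y^{k+1}$ minimizes $-\psi(y)+\lambda_k\sum_iy_i^k\phi(y_i/y_i^k)$. So our statements on $\{y^k\}$ are also statements on the proximal point method with φ-divergences applied to $(D)$. The averaged primal sequence is

$$\bar x^k=\Lambda_k^{-1}\sum_{j<k}\lambda_j^{-1}x^{j+1},\qquad\Lambda_k=\sum_{j<k}\lambda_j^{-1}.$$

**Definition 1.** A kernel satisfies the *logarithmic inequality* (LI) if $\phi'(t)\le\log t$ on $(0,\bar t)$. Equivalently,

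$$\ell(s)\ge s,\quad\text{i.e.}\quad\theta(s)\ge e^s,\qquad\text{for all }s<\omega.$$

Proximal mappings with φ-divergences are due to Teboulle [16]. LI comes from Iusem, Svaiter and Teboulle [8], and the dual convergence theory built on it can be found in [8], [17] and [7, Section 11]. Optimality of the cluster points of $\{\bar x^k\}$ was proved for the exponential method in [18], and under a log-convexity hypothesis in [14]. The sufficiency of LI, which we recover below, should therefore be regarded as essentially known. Recent work such as [5] and [9] concerns Bregman distances. We know of no earlier proof that LI is necessary.

## 3 Convergence of the Dual Sequence for Arbitrary Kernels

In this section and the next we fix a kernel and a run. By (4), $\psi(y^{k+1})=L(x^{k+1},y^{k+1})$. Hence

$$\psi(y)\le\psi(y^{k+1})+\lambda_k\langle s^k,y-y^{k+1}\rangle\qquad\text{for all }y\ge0.\tag{5}$$

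Define

$$\Delta(s)=s(\theta(s)-1)\ge0,\qquad e_k=\sum_iy_i^k\Delta(s_i^k)=\langle s^k,y^{k+1}-y^k\rangle.$$

Since $\theta$ is strictly increasing, for each $\delta\in(0,\omega)$ there is $c_\delta>0$ such that

$$\Delta(s)\ge c_\delta\big(|s|+|\theta(s)-1|\big)\qquad\text{if }|s|\ge\delta.\tag{6}$$

Near $0$ we have $\Delta(s)\ge s^2/2$, while $\theta(s)-1-s$ and $s-\ell(s)$ are $O(s^2)$. Also $\theta(s)-1-s\theta(s)=\theta(s)-1-s-\Delta(s)$. Together with (6), these facts give $C,\delta_0>0$ such that

$$\theta(s)-1-s\theta(s)\le C\Delta(s)\quad(s<\omega),\qquad s-\ell(s)\le C\Delta(s)\quad(|s|\le\delta_0).\tag{7}$$

**Lemma 1.** *The sequence $\{\psi(y^k)\}_{k\ge1}$ is nondecreasing, $\{y^k\}$ is bounded, $\sum_ke_k<\infty$, and $y_i^{k+1}s_i^k\to0$ for all $i$.*

*Proof.* Taking $y=y^k$ in (5) gives $\underline\lambda e_k\le\psi(y^{k+1})-\psi(y^k)$ for $k\ge1$. Since $\psi\le\psi^*$ on $\mathbb R^m_+$ and its upper level sets are bounded, the first three statements follow. By (6), for every $\delta\in(0,\omega)$,

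$$y_i^{k+1}|s_i^k|\le y_i^k|s_i^k|+e_k\le\delta y_i^k+(1+c_\delta^{-1})e_k.$$

Let $k\to\infty$ and then $\delta\to0$. ∎

**Theorem 1.** *For every kernel and every run, $\{y^k\}$ converges to some $\bar y\ge0$. Put $I=\{i:\bar y_i>0\}$ and $J=\{i:\bar y_i=0\}$. Then*

*i) $f_i(x^k)\to0$ for $i\in I$, and both $\psi(y^k)$ and $f_0(x^k)$ converge to $\psi(\bar y)$;*

*ii) for all $y\ge0$,*

$$\psi(y)-\psi(\bar y)\le\liminf_{k\to\infty}\sum_{i\in J}y_if_i(x^k).\tag{8}$$

*In particular, $\bar y$ maximizes $\psi$ among the vectors $y\ge0$ which vanish on $J$.*

*Proof.* Let $\bar y$ be a cluster point of $\{y^k\}$, and define $I,J$ as above. By upper semicontinuity of $\psi$ and Lemma 1, $\psi(\bar y)\ge\psi(y^{k+1})$ for all $k$. Thus (5) gives

$$\langle s^k,\bar y-y^{k+1}\rangle\ge0.\tag{9}$$

For $y\in\mathbb R^m_{++}$, let $H(y)=\sum_i[\bar y_i\log(\bar y_i/y_i)+y_i-\bar y_i]$, with $0\log0=0$. Then $H\ge0$, and $H(y)\to0$ if and only if $y\to\bar y$. By (2) and (9),

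$$H(y^{k+1})-H(y^k)\le\sum_{i=1}^my_i^k\big[\theta(s_i^k)-1-s_i^k\theta(s_i^k)\big]+\sum_{i\in I}\bar y_i\big[s_i^k-\ell(s_i^k)\big].\tag{10}$$

Choose $\rho>0$ such that $H(y)\le\rho$ implies $y_i\ge\bar y_i/2$ for all $i$. If $H(y^k)\le\rho$, then $\Delta(s_i^k)\le2e_k/\bar y_i$ for $i\in I$. If moreover $k$ is large, (6) gives $|s_i^k|\le\delta_0$ for $i\in I$. So, by (7) and (10), there is $k_0$ such that

$$k\ge k_0,\quad H(y^k)\le\rho\quad\Longrightarrow\quad H(y^{k+1})\le H(y^k)+3Ce_k.$$

Given $\varepsilon\in(0,\rho)$, take $k_1\ge k_0$ with $H(y^{k_1})+3C\sum_{k\ge k_1}e_k\le\varepsilon$. By induction, $H(y^k)\le\varepsilon$ for all $k\ge k_1$. Hence $y^k\to\bar y$.

For $i\in I$ we now have $\theta(s_i^k)\to1$, so that $f_i(x^k)\to0$. By (5) and Lemma 1,

$$\psi(y)\le\lim_k\psi(y^k)+\liminf_k\sum_{i\in J}y_if_i(x^k).$$

The choice $y=\bar y$ shows that $\lim_k\psi(y^k)=\psi(\bar y)$, and (8) follows. Finally, $f_0(x^k)=\psi(y^k)-\langle y^k,f(x^k)\rangle\to\psi(\bar y)$ by Lemma 1. ∎

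The use of the Kullback-Leibler distance $H$ goes back to [8]. Under LI the last sum in (10) is nonpositive. We avoid LI by centering $H$ at a cluster point and estimating it only near that point. A localization of this kind is also used in [11], for a different algorithm.

We record two cases in which the limit is optimal for every kernel. Let $(P_I)$ be problem $(P)$ with the constraints in $J$ deleted.

**Proposition 1.**

*i) If $m\le2$, then $\bar y\in S_D^*$.*

*ii) If $(P_I)$ has exactly one solution, then $\bar y\in S_D^*$ and $\{x^k\}$ converges to a solution of $(P)$.*

*Proof.* For $j\in J$, the number $s_j^k$ cannot be positive for all large $k$, because $y_j^k$ is positive and tends to $0$.

i) Suppose that $\bar y\notin S_D^*$, and take $y^*\in S_D^*$. By (8), $\sum_{i\in J}y_i^*s_i^k>0$ for large $k$. The observation above excludes $|J|\le1$, so $m=2$ and $\bar y=0$. By (9), for large $k$,

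$$\langle s^k,y^k\rangle\le\langle s^k,y^{k+1}\rangle\le0<\langle s^k,y^*\rangle.$$

Thus the two components of $s^k$ have opposite signs. If $s_2^k>0>s_1^k$, these inequalities show that $y_2^*y_1-y_1^*y_2$ is positive both at $y=y^k$ and at $y=y^{k+1}$. In the other case it is negative at both points. So $s^k$ and $s^{k+1}$ have the same signs for all large $k$, contradicting the observation.

ii) By Theorem 1 and strong duality, $(P_I)$ has optimal value $\psi(\bar y)$. Let $h$ be the maximum of $f_0-\psi(\bar y)$ and the $f_i$ with $i\in I$. The level set $\{h\le0\}$ is a single point $\bar x$, so all level sets of $h$ are bounded. Since $h(x^k)\to0$, we get $x^k\to\bar x$. By the observation, $f_j(\bar x)\le0$ for $j\in J$. Hence $\bar x$ is feasible and $f_0(\bar x)=\psi(\bar y)$. ∎

## 4 The Error of the Limit

For $0<M\le\infty$, call $\sigma$ *admissible* if $|\sigma|\le M$ and $\sigma<\omega$. Define the *defect* of the kernel as

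$$\kappa(M)=\sup\Big\{\frac1N\sum_{j=1}^N\sigma_j:\ N\ge1,\ \sigma_j\text{ admissible},\ \sum_{j=1}^N\ell(\sigma_j)\le0\Big\}\ge0.$$

This is the largest mean scaled violation of a constraint which produces no net increase of its multiplier.

**Lemma 2.**

*i) $\kappa(M)=0$ if and only if $\ell(s)\ge s$ for all admissible $s$.*

*ii) If $0\le\kappa'<\kappa(M)$, there are admissible $\sigma_1,\dots,\sigma_N$ with mean greater than $\kappa'$ and with $\sum_j\ell(\sigma_j)<0$.*

*Proof.* The "if" part of (i) is clear. Conversely, suppose that $\ell(s)<r<s$, with $s$ admissible. Consider the list formed by $s$ and $N$ copies of $-r/N$. Its sum is $s-r>0$. The sum of the values of $\ell$ is $\ell(s)-r+O(1/N)$, which is negative for large $N$. For (ii), take a list as in the definition with mean greater than $\kappa'$, and slightly decrease one of its positive entries. ∎

**Theorem 2.** *Assume that $|s_i^k|\le M$ for all $i$ and all large $k$, and that $\kappa(M)<\infty$. Then*

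$$\psi^*-\psi(\bar y)\le\bar\lambda\,\kappa(M)\,\|y^*\|_1\qquad\text{for all }y^*\in S_D^*.\tag{11}$$

*Moreover, every cluster point $\hat x$ of $\{\bar x^k\}$ satisfies $f_0(\hat x)\le\psi(\bar y)$ and $f_i(\hat x)\le\bar\lambda\kappa(M)$ for $1\le i\le m$.*

*Proof.* We claim that

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}s_i^j\le\kappa(M)\qquad(1\le i\le m).\tag{12}$$

For $i\in I$ this holds because $s_i^k\to0$. For $i\in J$, fix $k_0$ from which on $s_i^k$ is admissible. For large $k$ we have $\sum_{k_0\le j<k}\ell(s_i^j)=\log(y_i^k/y_i^{k_0})\le0$, and (12) follows from the definition of $\kappa$.

By (8) and (3), $\liminf_k\sum_{i\in J}y_i^*s_i^k\ge(\psi^*-\psi(\bar y))/\bar\lambda$. Averaging over $k$ and using (12), we obtain (11).

By convexity, $f_i(\bar x^k)\le\Lambda_k^{-1}\sum_{j<k}s_i^j$ for $i\ge1$. Since $\Lambda_k\ge k/\bar\lambda$, (12) gives the bound on $f_i(\hat x)$. The bound on $f_0(\hat x)$ follows from convexity and Theorem 1(i). ∎

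## 5 Smooth Problems with Prescribed Iterates

It remains to see whether the oscillations allowed by Theorem 2 can occur. We will use one auxiliary variable, whose multiplier tends to zero slowly, as a clock. The remaining multipliers will be so small that a tiny perturbation of the objective can place the other variables wherever we wish at each iteration.

**Lemma 3.** *Let $1\le\tau_1<\tau_2<\cdots$ satisfy $\inf_k(\tau_{k+1}-\tau_k)>0$. Let $\{v^k\}\subset\mathbb R^d$ be bounded, and put $x^k=(-1/\tau_k,v^k)$. Take $q\in\mathbb R^{1+d}_{++}$ and $b$ with $0<b<\inf_k\langle q,x^k\rangle$. Let $E(\tau)=\exp(-c\log^2\tau)$, with $c>0$.*

*Then there is $\gamma>0$ with the following property. For every sequence $\{z^k\}\subset\mathbb R^d$ with $\|z^k\|_\infty\le\gamma E(\tau_k)$, there is a coercive convex $C^\infty$ function $f_0$ on $\mathbb R^{1+d}$ such that*

*i) $\min f_0=0$, $f_0(0)=b$, $\nabla f_0(0)=-q$, and $\nabla^2f_0(0)$ is positive definite;*

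*ii) $\nabla f_0(x^k)=-(1/\tau_k,z^k)$ for all $k\ge1$, and $f_0$ is affine near $x^1$.*

*Proof.* Write $x=(u,v)$. Take a $C^\infty$ function $\beta$ on $\mathbb R$, equal to $1$ near $0$, with support so small that the functions $\beta(\cdot-\tau_k)$ have disjoint supports. Put

$$V(\tau)=\sum_k\beta(\tau-\tau_k)v^k,\qquad Z(\tau)=\sum_k\beta(\tau-\tau_k)\frac{z^k}{\gamma E(\tau_k)}.$$

These functions and all their derivatives have bounds independent of $\gamma$ and $\{z^k\}$. For $u<0$, set $\tau=-1/u$ and

$$Q(u,v)=E(\tau)\Big[\tfrac12\|v-V(\tau)\|^2-\langle Z(\tau),v-V(\tau)\rangle\Big].$$

For $u\ge0$, set $Q=0$.

On a bounded subset of $\{u<0\}$, $\tau$ is bounded away from $0$, and each derivative of $E$ is bounded by a multiple of $E$. Since $d\tau/du=\tau^2$, each partial derivative of $Q$ is bounded on such a set by an expression $C\tau^rE(\tau)$, with constants independent of $\gamma$ and $\{z^k\}$. These expressions tend to $0$ as $u\to0^-$, so $Q$ is $C^\infty$ on $\mathbb R^{1+d}$. Also

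$$Q(x^k)=0,\qquad\gamma\nabla Q(x^k)=(0,-z^k).\tag{13}$$

For $\eta>0$, let $\rho_\eta$ be a convex nondecreasing $C^\infty$ function which vanishes on $(-\infty,\eta/2]$ and equals $t-\eta$ for $t\ge2\eta$. It is obtained by mollifying $\max\{0,t-\eta\}$. Choose $\eta\in(0,b)$ small and $T$ large, so that

$$B(x)=\|x\|^2/T-\langle q,x\rangle+b+\eta$$

is negative at every $x^k$. Let $\chi$ be a compactly supported $C^\infty$ function, equal to $1$ near the ball $K=\{B\le2\eta\}$. Define

$$g(x)=\tfrac12u^2+\rho_\eta(B(x))+\gamma\chi(x)Q(x).$$

We check that $g$ is convex for small $\gamma$. Outside $K$, the Hessian of $\rho_\eta\circ B$ is $2/T$ times the identity, and the Hessian of $\chi Q$ is bounded. So $\nabla^2g$ is positive definite there for small $\gamma$.

At points of $K$ with $u\ge0$, the Hessian of $Q$ vanishes, and $\nabla^2g$ is positive semidefinite. At points of $K$ with $u<0$, the $v$-block of the Hessian of $u^2/2+\gamma Q$ is $\gamma E(\tau)$ times the identity. Its Schur complement is

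$$1+\gamma\big(Q_{uu}-\|Q_{uv}\|^2/E(\tau)\big).$$

By the derivative estimates, the expression in parentheses is bounded. So this Hessian, and with it $\nabla^2g$, is positive definite for small $\gamma$. This fixes $\gamma$, independently of $\{z^k\}$.

The function $g$ is coercive. Since $B(0)>2\eta$, it has the properties at $0$ required in (i). By (13), $g(x^k)=1/(2\tau_k^2)$ and $\nabla g(x^k)=-(1/\tau_k,z^k)$. Both tend to $0$, so any cluster point of $\{x^k\}$ minimizes $g$, with value $0$.

Finally, let $A$ be the affine function tangent to $g$ at $x^1$. Since $\nabla^2g(x^1)$ is positive definite, the sets $\{g-A\le2\varepsilon\}$ shrink to $x^1$ as $\varepsilon\to0$. Take $\varepsilon$ so small that this set lies in $\{u<-1/\tau_2\}$, and define

$$f_0=A+\varepsilon+\rho_\varepsilon(g-A).$$

This function is convex and $C^\infty$. It equals $A+\varepsilon$ near $x^1$, and it equals $g$ outside the set above. Hence it satisfies (i) and (ii). ∎

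With Section 7 in mind, we consider a slightly more general method. For $0\le\alpha<1$, GALφ$(\alpha)$ is obtained by replacing $\lambda_k$ with $\lambda_k(y_i^k)^\alpha$ in the $i$-th term of (1) and in (2). Thus GALφ$(0)$ is GALφ. The equivalence of (1) and (4) remains valid.

**Definition 2.** A *trap* in dimension $m$ for one of these methods, with given parameters $\lambda_k$, is a problem

$$\min f_0(x)\quad\text{s.t.}\quad x_i\le0\quad(1\le i\le m)$$

with $f_0:\mathbb R^m\to\mathbb R$ convex, coercive and $C^\infty$, such that:

i) its only solution is $0$, $\nabla^2f_0(0)$ is positive definite, the dual solution $y^*$ is positive, and $\psi(0)<\psi^*$;

ii) for every $y^0$ in some nonempty open subset of $\mathbb R^m_{++}$, the run exists, $\{x^k\}$ is bounded, $y^k\to0$, and $\inf_{k\ge1}\langle y^*,x^k\rangle>0$.

A trap satisfies linear independence, strict complementarity and second order sufficiency at its solution. Even so, the closed convex hull of the primal iterates in (ii) is disjoint from the feasible set, so no averaging scheme can repair them.

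**Proposition 2.** *Let $0\le\alpha<1$ and $0<\lambda_k\le\bar\lambda$. Let $\{v^k\}_{k\ge1}\subset\mathbb R^d$ be bounded, and take $\hat q\in\mathbb R^d_{++}$ and $0<b<\inf_k\langle\hat q,v^k\rangle$. Suppose that there is $c>0$ such that, for every $\gamma>0$, the recursion*

$$z_i^{k+1}=z_i^k\,\theta\Big(\frac{v_i^{k+1}}{\lambda_k(z_i^k)^\alpha}\Big)\tag{14}$$

*has a positive solution with $z_i^k\le\gamma\exp(-c\log^2(1+\Lambda_k))$ for all $i,k$.*

*Then, for every sufficiently small $q_0>0$, GALφ$(\alpha)$ has a trap in dimension $d+1$ with $y^*=(q_0,\hat q)$ and $\psi^*-\psi(0)=b$. In the runs of Definition 2(ii), $x^k=(-a_k,v^k)$ for $k\ge2$, where $a_k\to0$.*

*Proof.* Put $a_0=1$ and $\mu_k=\lambda_ka_k^\alpha$. Let $a_{k+1}\in(0,a_k)$ be the unique solution of

$$a_{k+1}=a_k\,\theta(-a_{k+1}/\mu_k).\tag{15}$$

With $\tau_k=1/a_k$, this gives $\tau_{k+1}-\tau_k=[1-\theta(-a_{k+1}/\mu_k)]/a_{k+1}$. There are $c_1>0$ and $c_2\ge1$ such that $c_1\min\{s,1\}\le1-\theta(-s)\le c_2s$ for $s\ge0$. Therefore

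$$c_1\min\{1/\bar\lambda,1\}\le\tau_{k+1}-\tau_k\le c_2\tau_k^\alpha/\lambda_k.$$

By concavity, $\tau_{k+1}^{1-\alpha}-\tau_k^{1-\alpha}\le c_2/\lambda_k$. Hence $\tau_k^{1-\alpha}\le1+c_2\Lambda_k\le(1+\Lambda_k)^{c_2}$. With $c'=c(1-\alpha)^2/c_2^2$, we get

$$\exp(-c\log^2(1+\Lambda_k))\le\exp(-c'\log^2\tau_k).$$

Let $x^k=(-a_k,v^k)$ and $q=(q_0,\hat q)$. For small $q_0$ we have $\inf_k\langle q,x^k\rangle>b$. Apply Lemma 3 with $c'$ to obtain $\gamma$, choose the corresponding solution of (14), and let $f_0$ be the resulting function.

Lemma 3(i) gives Definition 2(i), with $y^*=q$, $\psi^*=b$ and $\psi(0)=0$. Put $y^k=(a_k,z^k)$. Then (14) and (15) are the multiplier updates, and Lemma 3(ii) gives (4). So $\{(x^k,y^k)\}$ is the run from $y^0$, and $y^k\to0$.

Now let $y$ be close to $y^0$. The point $x$ with components $x_i=\lambda_0y_i^\alpha\phi'(y_i^1/y_i)$ is close to $x^1$, so $\nabla f_0(x)=-y^1$ and $\langle q,x\rangle>b$. Hence the first iterate from $y$ is $(x,y^1)$, and the two runs coincide afterwards. ∎

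When $\alpha=0$, solutions of (14) can be multiplied by any positive constant. In this case the hypothesis on (14) holds as soon as $v_i^{k+1}<\lambda_k\omega$ and, for some $C$ and some $c>0$,

$$\sum_{j<k}\ell(v_i^{j+1}/\lambda_j)\le C-c\log^2(1+\Lambda_k)\qquad\text{for all }i,k.\tag{16}$$

Smooth convex functions with oscillating minimizers have been used by Gilbert, Gonzaga and Karas [6] and by Bolte and Pauwels [4] to obtain badly behaved central paths and nonconvergent descent sequences. Lemma 3 is in that spirit. Here the oscillation is used to make a convergent sequence reach a nonoptimal value.

## 6 Necessity of the Logarithmic Inequality

**Theorem 3.** *Fix a kernel and any sequence $\{\lambda_k\}$ satisfying (3).*

*i) If LI holds, then for every solvable problem $(P)$ with a Slater point and every run, $\{y^k\}$ converges to a solution of $(D)$ and all cluster points of $\{\bar x^k\}$ solve $(P)$.*

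*ii) If LI fails, then GALφ has a trap in dimension $3$, so that both conclusions of (i) fail.*

*Proof.* i) By Lemma 2(i), $\kappa(\infty)=0$. Apply Theorems 1 and 2 with $M=\infty$.

ii) By Lemma 2, there is a sequence $\{\sigma_k\}$ in $(-\infty,\omega)$, periodic with some period $N$, with mean $\mu>0$ and $\sum_{j=1}^N\ell(\sigma_j)<0$. Put $\sigma_k'=\varepsilon(\mu/2-\sigma_k)$. For small $\varepsilon>0$,

$$\sum_{j=1}^N\ell(\sigma_j')=-\varepsilon N\mu/2+O(\varepsilon^2)<0.$$

Define $v^{k+1}=\lambda_k(\sigma_k,\sigma_k')$ and $\hat q=(\varepsilon,1)$. Then

$$\langle\hat q,v^{k+1}\rangle=\lambda_k\varepsilon\mu/2\ge\underline\lambda\varepsilon\mu/2>0.$$

Both sums in (16) tend to $-\infty$ linearly in $k$, while $\Lambda_k\le k/\underline\lambda$. So (16) holds and Proposition 2 applies. ∎

By Proposition 1(i), the number of constraints in (ii) cannot be reduced.

**Corollary 1.** *Assume (3). If $\phi^*(s)<e^s-1$ for some $s>0$, then GALφ has a trap in dimension $3$. This applies to every penalty which is finite on $\mathbb R$ and has polynomial growth, and in particular to those with a globally Lipschitz derivative.*

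*Proof.* Under LI, $\phi^*(s)=\int_0^s\theta\ge e^s-1$ for $0\le s<\omega$. If $\omega$ is finite, the inequality extends to $s=\omega$ by monotonicity, and $\phi^*=\infty$ beyond $\omega$. So the hypothesis contradicts LI. ∎

Next we show that the constant in (11) is exact.

**Theorem 4.** *Let $\lambda_k=\lambda$ for all $k$, let $0<M<\infty$, and let $0\le\kappa'<\kappa(M)$. Then GALφ has a trap whose runs in Definition 2(ii) satisfy $|s_i^k|\le M$ for all $i$ and all large $k$, and*

$$\psi^*-\psi(\bar y)>\lambda\kappa'\|y^*\|_1.$$

*Proof.* Take the list given by Lemma 2(ii), with mean $\mu>\kappa'$, and extend it periodically. Let $d=N$, $\hat q=(1,\dots,1)$ and $v_i^{k+1}=\lambda\sigma_{k+i}$. Then $\langle\hat q,v^k\rangle=\lambda N\mu$ for all $k$, and (16) holds as in the proof of Theorem 3.

Apply Proposition 2 with $b\in(\lambda N\kappa',\lambda N\mu)$, and with $q_0$ so small that $b>\lambda\kappa'(N+q_0)$. The scaled value of the first constraint tends to $0$, and those of the other constraints are eventually entries of the list. Since $\bar y=0$ and $\|y^*\|_1=N+q_0$, the result follows. ∎

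## 7 Other Rules for the Parameters

There are two natural ways of trying to save a penalty of moderate growth. One is to let $\lambda_k$ tend to $0$, for instance by dividing it by a constant at each iteration. The other is to use smaller parameters for constraints with smaller multipliers, as GALφ$(\alpha)$ does.

**Theorem 5.** *Assume that $\omega=\infty$ and that, for some $p,p'>0$,*

$$\theta(s)\le s^p,\qquad\theta(-s)\le s^{-p'}\qquad\text{for all large }s.\tag{17}$$

*i) If $\{\lambda_k\}$ is positive and nonincreasing, with $\inf_k\lambda_{k+1}/\lambda_k>0$, then GALφ has a trap.*

*ii) If $\lambda_k=\lambda$ for all $k$ and $0<\alpha<\min\{1,1/p\}$, then GALφ$(\alpha)$ has a trap.*

*Proof.* For $N\ge2$ and $M\ge1$ to be chosen, define $v^k\in\mathbb R^N$ by

$$v_i^{k+1}=NM\ \text{ if }i\equiv k\ (\mathrm{mod}\ N),\qquad v_i^{k+1}=-M\ \text{ otherwise}.$$

With $\hat q=(1,\dots,1)$ we have $\langle\hat q,v^k\rangle=M$. It remains to check the hypothesis on (14) in Proposition 2.

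i) Put $L_k=\log(M/\lambda_k)$. There is $D$, independent of $M$, such that $0\le L_{k+1}-L_k\le D$. Choose $N$ with $(N-1)p'\ge2p+1$. Then choose $M$ so large that (17) holds for $s\ge M/\lambda_0$ and that $L_0\ge1+\log N+ND$.

For $k\le j<k+N$ we have $L_k\le L_j\le2L_k-\log N$. Exactly one of the corresponding numbers $v_i^{j+1}$ is positive. Hence

$$\sum_{j=k}^{k+N-1}\ell(v_i^{j+1}/\lambda_j)\le2pL_k-(N-1)p'L_k\le-L_k\le-\frac1{2N}\sum_{j=k}^{k+N-1}L_j.$$

Let $S_k=\sum_{j<k}L_j$. Split $\{0,\dots,k-1\}$ into an initial segment of fewer than $N$ indices, followed by blocks of length $N$. This shows that the left hand side of (16) is at most $C-S_k/(2N)$.

Now $S_k\ge k$. Summing $L_{j+1}^2-L_j^2\le2DL_{j+1}$ gives $L_{k-1}^2\le L_0^2+2DS_k$. Since $1+\Lambda_k\le(k+1)e^{L_{k-1}}$, it follows that $\log^2(1+\Lambda_k)\le C'S_k$ for $k\ge1$. Thus (16) holds.

ii) Take $M=1$, $\delta=(1-\alpha p)/2$ and $r=1+\alpha p'/2$. Choose $N$ with $\delta r^{N-1}\ge2$. Fix $i$ and put $w_k=-\log z_i^k$. By (14) and (17), there is $\bar w>0$ such that, whenever $w_k\ge\bar w$,

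$$w_{k+1}\ge\delta w_k\ \text{ if }v_i^{k+1}>0,\qquad w_{k+1}\ge rw_k\ \text{ if }v_i^{k+1}<0.$$

If $w_0\ge\bar w/\delta$, induction gives $w_k\ge\delta\,2^{\lfloor k/N\rfloor}w_0$. Given $\gamma>0$, this exceeds $\log(1/\gamma)+\log^2(1+k/\lambda)$ for all $k$, provided that $w_0$ is large. ∎

For penalties which satisfy the second bound in (17) and have a quadratic branch, any $p>1$ can be used, so (ii) covers every $\alpha\in(0,1)$. The excluded value $\alpha=1$ is the rule considered for linear programs in [18]. It underlies the convergence results of [2] and [1] for such penalties. Theorem 5 shows that no smaller exponent could serve the same purpose.

## 8 A Second Order Cone Example

The objective functions of Lemma 3 are not analytic. If the parameter is allowed to alternate, as (3) permits, failure occurs on an elementary problem.

**Theorem 6.** *Assume that $\phi'''(1)>-1$, and let $\lambda_k$ alternate between two distinct positive values $\lambda_0,\lambda_1$. Then there are four affine constraints on $\mathbb R^3$ such that the problem with objective $f_0(x)=\|x\|-x_2$ has a solution and a Slater point, and has the following property. From a nonempty open set of starting points, the multipliers of GALφ converge to $0\notin S_D^*$, and $\{x^k\}$ approaches a cycle of two infeasible points.*

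*Proof.* Since $\ell''(0)=-1-\phi'''(1)$, we have $\ell(s)=s-\beta s^2+o(s^2)$ with $\beta>0$. Fix $\sigma>0$ such that $\ell(\sigma)+\ell(-\sigma)<0$, and such that $\theta$ is $C^2$ with $\theta'>0$ on $[-2\sigma,2\sigma]$.

For small $a>0$ and $j=0,1$, define $r_j$ by

$$\ell\big((r_j-1)/\lambda_j\big)=2\ell(-a/\lambda_j).\tag{18}$$

Expanding, we get $r_j=1-2a+2\beta a^2/\lambda_j+o(a^2)$. Fix $a$ so small that $r_0,r_1$ are positive and distinct, that the arguments of $\ell$ in (18) lie in $(-\sigma,\sigma)$, and that

$$\ell(\pm\sigma+a/\lambda_0)+\ell(\mp\sigma+a/\lambda_1)<2\ell(-a/\lambda_0)+2\ell(-a/\lambda_1).\tag{19}$$

Let $h$ be the affine function with $h(r_0)=\lambda_0\sigma$ and $h(r_1)=-\lambda_1\sigma$, and let $K$ be its slope. The constraints are

$$f_1=-x_1-a,\qquad f_2=x_2-1,\qquad f_3=a+h(x_2)-x_3,\qquad f_4=a-h(x_2)-x_3.$$

There is a Slater point. On the feasible set $x_3\ge a$ and $f_0\ge\|x\|-1$, so the minimum is attained and is positive. On the other hand, $\psi(0)=0$.

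For $x\ne0$, the condition that $x$ minimize $L(\cdot,y)$ is

$$x/\|x\|=\big(y_1,\ 1-y_2-K(y_3-y_4),\ y_3+y_4\big).\tag{20}$$

We use the coordinates $\xi=(y_1,\,y_2/y_1^2,\,y_3/y_1^2,\,y_4/y_1^2)$. Near $\xi^*=(0,\frac12,0,0)$, define

$$R(\xi)=\sqrt{1-\xi_1^2-\xi_1^4(\xi_3+\xi_4)^2},\qquad\nu(\xi)=\big(\xi_1,\ R(\xi),\ \xi_1^2(\xi_3+\xi_4)\big),$$

$$G(\xi)=\frac{1+\xi_1^2(\xi_3+\xi_4)^2}{1+R(\xi)}-K(\xi_3-\xi_4).$$

These functions are analytic and do not depend on $\xi_2$. Equation (20) holds whenever $\xi_2=G(\xi)$ and $x=r\nu(\xi)$ with $r>0$. So an iteration with parameter $\lambda_j$ takes a positive $\xi$ to $\xi'$ if, for some $r>0$,

$$\xi_1'=\xi_1\theta_1,\quad\xi_3'=\frac{\xi_3\theta_3}{\theta_1^2},\quad\xi_4'=\frac{\xi_4\theta_4}{\theta_1^2},\quad\xi_2'=G(\xi'),\quad\xi_2'=\frac{\xi_2\theta_2}{\theta_1^2},\tag{21}$$

where $\theta_i=\theta\big(f_i(r\nu(\xi'))/\lambda_j\big)$.

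By (18), this system is satisfied by $\xi=\xi'=\xi^*$ and $r=r_j$. At this point its Jacobian with respect to $(\xi_1',\xi_3',\xi_4',\xi_2',r)$ is triangular. The first four diagonal entries are $1$, and the last one is nonzero because $\theta'>0$. By the implicit function theorem, (21) defines $\xi'=F_j(\xi)$ and $r$ as $C^1$ functions of $\xi$ near $\xi^*$.

Order the variables as $(\xi_1,\xi_3,\xi_4,\xi_2)$. By the first four equations in (21), the derivative of $F_j$ at $\xi^*$ is triangular, with diagonal

$$\theta_1,\qquad\theta_3/\theta_1^2,\qquad\theta_4/\theta_1^2,\qquad0,$$

evaluated at $x=(0,r_j,0)$. By (19), and since $\theta_1<1$, the derivative of $F_1\circ F_0$ at $\xi^*$ has all its eigenvalues in $[0,1)$. Hence $\xi^*$ is an attracting fixed point of $F_1\circ F_0$.

By (21), both maps preserve positivity. So every positive $\xi^0$ close to $\xi^*$ generates a run with $\xi^k\to\xi^*$. Along it $y^k\to0$, and $\{x^k\}$ approaches alternately the infeasible points $(0,r_0,0)$ and $(0,r_1,0)$. ∎

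This behavior recalls the example of Mascarenhas [10], in which the long step affine scaling method zigzags towards a nonoptimal vertex. We leave open whether GALφ can fail on a semialgebraic problem with a constant parameter.

## 9 Examples of Penalties

**Example 1:** The exponential method has $\theta(s)=e^s$. The modified barrier method of [12] has $\theta(s)=(1-s)^{-1}$. The kernel $2(\sqrt t-1)^2$ gives $\theta(s)=(1-s/2)^{-2}$. These are Examples 10–12 of [7], after normalization. All three satisfy LI.

**Example 2:** A usual way to avoid overflow or a restricted domain is to continue the penalty quadratically beyond some $s_0\in(0,\omega)$ (see [3] for the exponential). For the penalties of Example 1, this makes $\theta$ affine on $[s_0,\infty)$. Then LI fails and (17) holds, whatever the value of $s_0$. By Theorem 3(ii), this modification destroys global convergence of (1)–(2), and by Theorem 5(i) a geometric increase of the penalty does not restore it.

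**Example 3:** The quadratic-logarithmic penalty of [2] has $\theta(s)=1+s$ for $s\ge-1/2$, and $\theta(s)=-1/(4s)$ for $s\le-1/2$. Here $\phi'''(1)=0$ and (17) holds. So Theorems 3(ii), 5 and 6 all apply. They do not concern the parameter rule $\alpha=1$ used in [2].

**Example 4:** The log-sigmoid penalty of [13], in its unmodified form, has $\theta(s)=1+\tanh s$ after normalization. Thus $\ell(s)=s-\log\cosh s$, and Theorems 3(ii), 5 and 6 apply again.

The defect can be computed in closed form. If $\sum_j\ell(\sigma_j)\le0$ and $|\sigma_j|\le M$, the mean of the $\sigma_j$ is at most $\log\cosh M$. Lists with entries $\pm M$ come arbitrarily close to this value. Therefore

$$\kappa(M)=\log\cosh M.$$

Consider a constant parameter $\lambda$, and runs with $|f_i(x^k)|\le F$ for $1\le i\le m$ and large $k$. By Theorems 2 and 4, the supremum of $(\psi^*-\psi(\bar y))/\|y^*\|_1$ over all problems with $y^*\ne0$ and all such runs is exactly

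$$\lambda\log\cosh(F/\lambda).$$

As $\lambda$ decreases to $0$, this increases to $F$, which is the trivial bound given by (8). For this method, a stronger penalty makes the worst case error larger.
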